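# Entropic optimal transport in $L\log L$ and reverse hypercontractivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous cost on compact sets, entropically regularized optimal transport is known to be solvable exactly when both marginals lie in $L\log L$. We determine all reference probability measures with bounded marginal densities, singular ones included, for which this remains true. It does if and only if the soft $c$-transform of every set of positive measure lies in $L_{\exp}$, and dual solutions then exist. For a symmetric Markov semigroup on a probability space, we show that solvability in this sense for infinitely many independent particles is equivalent to reverse hypercontractivity, which holds at all positive times once it holds at one. The main step is a characterization of reverse hypercontractivity, for any joint law, by a lower bound on the mass of rectangles. For symmetric diffusions we obtain an equivalent inequality for the Dirichlet form, and stability under bounded perturbations. Examples on the line show that reverse hypercontractivity at each fixed time neither implies the logarithmic Sobolev inequality nor follows from Talagrand's inequality.

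## 1 Introduction

Entropic regularization adds a multiple $\gamma$ of the negative entropy of a transport plan to its cost $\int c\,d\pi$. Up to constants, the result is the relative entropy of the plan with respect to the measure with density $e^{-c/\gamma}$. Clason, Lorenz, Mahler, and Wirth [7] analyzed this problem for continuous costs on compact subsets of Euclidean space. They proved that it has a solution if and only if both marginals belong to $L\log L$, and that the dual problem then has a solution whose positive parts belong to $L_{\exp}$. They also proposed to study other reference measures.

This work determines how far their theorem extends. The question matters most for the Schrödinger problem, where the reference is the joint law of a Markov process at two times. Its density is usually unknown, and in infinite dimensions there may be none. We will see that in this setting mere solvability already forces a quantitative functional inequality.

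**Notation and problem statement.** Let $(\Omega_1,m_1)$ and $(\Omega_2,m_2)$ be standard Borel probability spaces. A *reference* is a probability measure $R$ on $\Omega_1\times\Omega_2$ whose marginals have bounded densities with respect to $m_1$ and $m_2$. This covers $R\propto e^{-c/\gamma}\,m_1\otimes m_2$ for measurable costs $c\ge0$. It also covers every joint law, if we take its marginals as $m_1,m_2$.

We write $H(\cdot\,|\,\cdot)$ for relative entropy and abbreviate $H(\mu)=H(\mu|m_1)$ and $H(\nu)=H(\nu|m_2)$. The problem is

$$
S(\mu,\nu):=\inf\{H(\pi|R):\ \pi\text{ has marginals }\mu,\nu\}.\tag{P}
$$

We call it solvable if the infimum is finite and attained. We call $R$ *admissible* if (P) is solvable exactly when $H(\mu)+H(\nu)<\infty$.

For $B\subset\Omega_2$, let $K1_B$ be the density of $A\mapsto R(A\times B)$ with respect to $m_1$, and define $K^*1_A$ symmetrically. For a cost $c$, the function $-\gamma\log K1_B$ is a soft version of $\inf_{y\in B}c(\cdot,y)$. Our first result, Theorem 3.4, is that $R$ is admissible if and only if

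$$
\log K1_B\in L_{\exp}(m_1),\quad \log K^*1_A\in L_{\exp}(m_2)\qquad\text{whenever } m_1(A),m_2(B)>0.\tag{E}
$$

In that case dual solutions exist, and the density of the optimal plan with respect to $R$ has product form (Theorem 3.5).

Now let $m_1,m_2$ be the marginals of $R$. We call $R$ *reverse hypercontractive* if for some $\theta\in(0,1)$,

$$
\int f(x)g(y)\,dR\ \ge\ \|f\|_{L^\theta(m_1)}\|g\|_{L^\theta(m_2)}\qquad\text{for all }f,g\ge0.\tag{RH}
$$

Theorem 4.2 shows that this holds if and only if there are $\kappa>0$ and $p\ge1$ with

$$
R(A\times B)\ \ge\ \kappa\,\frac{(ab)^p}{(1-|a-b|)^{p-1}},\qquad a=m_1(A)>0,\quad b=m_2(B)>0.\tag{R}
$$

Thus a property that is stable under arbitrary tensor powers can be tested on rectangles in a single copy of the space.

For the two-time law $R_t$ of a symmetric Markov semigroup on a probability space, the two questions meet. The infinite power $R_t^{\otimes\mathbb N}$ is admissible if and only if $R_t$ satisfies (RH), and neither property depends on $t>0$ (Theorem 5.2). For diffusions, Theorem 6.1 expresses the property through the Dirichlet form alone. We do not determine optimal constants.

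**Related work.** The existence theory for (P) goes back to Csiszár [9]; see the survey [20]. The usual results assume that a coupling of finite entropy exists, or obtain one from bounds or integrability conditions on the cost, as in [7, 11, 28]. Other Orlicz penalties are treated in [22]. For singular references, the optimal density need not have product form [12, 27]. We know of no earlier characterization of admissible references.

Reverse hypercontractivity was discovered by Borell [4]. Its use to bound the mass of rectangles from below is due to Mossel et al. [23], and its equivalence with an entropy inequality is known [3, 21]. Mossel, Oleszkiewicz, and Sen [24] prove it when $R$ dominates a multiple of the product of its marginals. They also show that the modified logarithmic Sobolev inequality is equivalent to a family of reverse estimates whose exponents depend on time in a prescribed way. The implication from (R) to (RH), and the results for a single time, appear to be new.

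Conforti and Ripani [8] study entropic Talagrand inequalities, relate them to reverse hypercontractivity and to concentration, and place them between the logarithmic Sobolev inequality and Talagrand's inequality $T_2$. At a fixed time and up to constants, their two-marginal inequality is condition (i) of Theorem 4.2. Our examples separate this condition from both classical inequalities.

Three earlier theorems serve as models. Theorem 4.4 is in the spirit of Gozlan's characterization of $T_2$ [13]. Theorem 6.1 is a counterpart for (RH) of Gross's theorem [16]. Corollary 6.2 corresponds to the perturbation results for the logarithmic Sobolev inequality [18] and for $T_2$ [15].

**Organization.** Section 2 recalls facts about entropy and duality. Section 3 characterizes admissible references and proves dual existence. Section 4 treats reverse hypercontractivity and infinite powers. Sections 5 and 6 apply these results to Markov semigroups and to diffusions.

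## 2 Review of relative entropy and duality

On a probability space $(\Omega,m)$, a probability density has finite entropy exactly when it lies in $L\log L$. A function $W$ lies in $L_{\exp}(m)$ if $\int e^{s|W|}dm<\infty$ for some $s>0$. For $f\ge0$ we put $\|f\|_\theta=(\int f^\theta dm)^{1/\theta}$ and $\|f\|_0=\exp\int\log f\,dm$. These quantities are nondecreasing in $\theta$. We write $(f\otimes g)(x,y)=f(x)g(y)$ and $(\alpha\oplus\beta)(x,y)=\alpha(x)+\beta(y)$.

For bounded $\alpha$, the Gibbs variational principle reads

$$
\log\int e^\alpha dm=\max_\mu\Big\{\int\alpha\,d\mu-H(\mu|m)\Big\},\tag{2.1}
$$

with maximizer $\mu\propto e^\alpha m$. The following three statements are standard. We include short proofs in the generality needed here.

**Lemma 2.1.** *If $W:\Omega\to[0,\infty]$ is integrable with respect to every probability measure of finite entropy, then $W\in L_{\exp}(m)$.*

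*Proof.* Otherwise, applying (2.1) to truncations of $4^{-n}W$ gives measures $\mu_n$ of finite entropy with $\int W d\mu_n\ge4^n(1+H(\mu_n|m))$. Let $\mu$ be the normalization of $\sum_n2^{-n}(1+H(\mu_n|m))^{-1}\mu_n$. It has finite entropy by convexity, but $\int Wd\mu=\infty$. ∎

Put $J(\alpha,\beta)=\int\alpha\,d\mu+\int\beta\,d\nu$.

**Proposition 2.2 (strong duality).** *If $S(\mu,\nu)<\infty$, then $H(\mu)$ and $H(\nu)$ are finite and (P) has a unique minimizer. For all probability measures $\mu\ll m_1$ and $\nu\ll m_2$,*

$$
S(\mu,\nu)=\sup\Big\{J(\alpha,\beta):\ \alpha,\beta\text{ bounded},\ \int e^{\alpha\oplus\beta}dR=1\Big\}.\tag{D}
$$

*Proof.* Relative entropy decreases under projection, and the marginals of $R$ have bounded densities. This gives the finiteness of $H(\mu)$ and $H(\nu)$. The functional $H(\cdot|R)$ is strictly convex, and its sublevel sets are weakly compact in $L^1(R)$ by the Dunford–Pettis theorem. This gives existence and uniqueness.

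The map to the marginals is linear and continuous, so $S$ is convex and lower semicontinuous on $L^1(m_1)\times L^1(m_2)$. By (2.1), its conjugate is $(\alpha,\beta)\mapsto\log\int e^{\alpha\oplus\beta}dR$. The Fenchel–Moreau theorem yields (D). ∎

**Lemma 2.3.** *Let $\theta_1,\theta_2\ge0$ and $\kappa>0$. The inequality*

$$
\int f\otimes g\,dR\ge\kappa\|f\|_{\theta_1}\|g\|_{\theta_2}
$$

*holds for all positive $f,g$ with bounded logarithms if and only if*

$$
S(\mu,\nu)\le\log\frac1\kappa+\frac{H(\mu)}{\theta_1}+\frac{H(\nu)}{\theta_2}
$$

*for all $\mu,\nu$. Here $0/0=0$ and $h/0=\infty$ for $h>0$.*

*Proof.* By (2.1), $\log\|e^\alpha\|_{\theta}=\max_\mu\{\int\alpha\,d\mu-H(\mu)/\theta\}$. Insert this into the first inequality and use (D). ∎

A function that carries a positive exponent in this inequality may be any nonnegative function, by approximation.

## 3 Solvability in $L\log L$ and duality in $L_{\exp}$

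Condition (E) involves no uniformity in the sets. We first show that some uniformity comes for free.

**Lemma 3.1.** *Assume (E), and let $\nu\ll m_2$ be a probability measure. There are $\delta\in(0,\frac14]$ and $\theta,\kappa\in(0,1]$ such that*

$$
\int f\otimes1_B\,dR\ge\kappa\|f\|_\theta\qquad\text{for all }f\ge0\text{ and all }B\text{ with }\nu(B)\ge1-\delta.
$$

*The same holds with the two spaces interchanged.*

*Proof.* Suppose that for every $n\ge1$ there is a set $B_n$ with $\nu(B_n^c)\le2^{-n-1}$ and $\int(K1_{B_n})^{-1/n}dm_1>n$. Then $B=\bigcap_nB_n$ has $\nu(B)\ge\frac12$. By (E), $\int(K1_B)^{-s}dm_1<\infty$ for some $s>0$. Since $K1_B\le K1_{B_n}$, we obtain $n<1+\int(K1_B)^{-s}dm_1$ for all $n\ge1/s$, which is impossible.

Hence for some $n$, every $B$ with $\nu(B^c)\le\delta:=2^{-n-1}$ satisfies $\int(K1_B)^{-1/n}dm_1\le n$. With $\theta=1/(n+1)$, Hölder's inequality gives

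$$
\int f^\theta dm_1\le\Big(\int fK1_B\,dm_1\Big)^\theta n^{1-\theta}.
$$

So we may take $\kappa=n^{-n}$. ∎

The conclusion of the next lemma is known as the uniform positivity improving property [2].

**Lemma 3.2.** *Assume (E). For every $\varepsilon>0$,*

$$
\inf\{R(A\times B):m_1(A)\ge\varepsilon,\ m_2(B)\ge\varepsilon\}>0.
$$

*Proof.* Suppose that $R(A_n\times B_n)\to0$ for sets of measure at least $\varepsilon$. Along a subsequence, $1_{A_n}\rightharpoonup h_1$ and $1_{B_n}\rightharpoonup h_2$ weakly in $L^2$, where $0\le h_i\le1$ and $\int h_i\,dm_i\ge\varepsilon$. Let $\nu$ be the normalized restriction of $m_2$ to $\{h_2>0\}$, and take $\delta,\theta,\kappa$ from Lemma 3.1. Choose $k$ with $\int(1-h_2)^kd\nu<\delta$, and set

$$
A=A_{n_1}\cap\dots\cap A_{n_k},\qquad B=B_{n_1}\cup\dots\cup B_{n_k}.
$$

Let first $n_k$, then $n_{k-1}$, and finally $n_1$ tend to infinity. In this iterated limit,

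$$
m_1(A)\to\int h_1^k\,dm_1\ge\varepsilon^k,\qquad \nu(B^c)\to\int(1-h_2)^kd\nu<\delta,
$$

while $R(A\times B)\le\sum_jR(A_{n_j}\times B_{n_j})\to0$. This contradicts Lemma 3.1 with $f=1_A$. ∎

These two lemmas bound the dual functional and make it coercive, modulo its invariance under $(\alpha,\beta)\mapsto(\alpha+k,\beta-k)$.

**Lemma 3.3.** *Assume (E) and $H(\mu)+H(\nu)<\infty$. There are $C,\theta>0$ such that $J(\alpha,\beta)\le C$ for all pairs feasible in (D). If in addition $J(\alpha,\beta)\ge-1$, then after a shift $(\alpha+k,\beta-k)$,*

$$
\int e^{\theta\alpha}dm_1+\int e^{\theta\beta}dm_2+\|\alpha\|_{L^1(\mu)}+\|\beta\|_{L^1(\nu)}\le C.\tag{3.1}
$$

*Proof.* Choose $\delta,\theta,\kappa$ so that Lemma 3.1 holds for both $\nu$ and $\mu$. Below, $C$ denotes constants independent of $\alpha,\beta$.

Let $\alpha^*,\beta^*:(0,1)\to\mathbb R$ be the nonincreasing rearrangements of the signed functions $\alpha,\beta$ with respect to $\mu,\nu$. Thus $\mu(\alpha\ge\alpha^*(t))\ge t$, likewise for $\beta$, and

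$$
J(\alpha,\beta)=\int_0^1G(t)\,dt,\qquad G(t):=\alpha^*(t)+\beta^*(1-t).
$$

Shift the pair so that $\alpha^*(\delta/2)=\beta^*(\delta/2)=:\ell$. By absolute continuity, the sets $\{\alpha\ge\ell\}$ and $\{\beta\ge\ell\}$ have $m_i$-measure bounded below independently of $\alpha,\beta$. Lemma 3.2 and $\int e^{\alpha\oplus\beta}dR=1$ then give $\ell\le C$. In particular, $G\le C$ on $[\delta,1-\delta]$.

Next apply Lemma 3.1 with $f=e^\alpha$ and $B=\{\beta\ge\beta^*(1-\delta)\}$. This yields

$$
\int e^{\theta(\alpha+\beta^*(1-\delta))}dm_1\le C.\tag{3.2}
$$

By (2.1), it follows that $\int(\alpha+\beta^*(1-\delta))_+d\mu\le C$. For $t<\delta$ we have $G(t)\le\alpha^*(t)+\beta^*(1-\delta)$, so $\int_0^\delta G_+\le C$. The interval $(1-\delta,1)$ is treated symmetrically. Hence $J(\alpha,\beta)\le\int_0^1G_+\le C$.

If $J(\alpha,\beta)\ge-1$, then also $\int_0^1G_-\le C$. On $[\delta/2,\delta]$ we have $G\le\ell+\beta^*(1-\delta)$, and therefore $\beta^*(1-\delta)\ge-C$. Now (3.2) bounds $\int e^{\theta\alpha}dm_1$, and (2.1) bounds $\int\alpha_+d\mu$. The same holds for $\beta$. Finally, $J(\alpha,\beta)\ge-1$ bounds the integrals of the negative parts. ∎

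**Theorem 3.4 (admissible references).** *A reference $R$ is admissible if and only if it satisfies (E).*

*Proof.* Sufficiency follows from Lemma 3.3 and Proposition 2.2.

For necessity, let $\nu$ be the normalized restriction of $m_2$ to $B$, and let $H(\mu)<\infty$. Take a coupling $\pi$ of $\mu$ and $\nu$ with $H(\pi|R)<\infty$. Put $W=(\log K1_B)_-$ and $\alpha=\min(W,n)$. Since $\pi$ is concentrated on $\Omega_1\times B$, (2.1) gives

$$
\int\alpha\,d\mu\le H(\pi|R)+\log\int e^\alpha K1_B\,dm_1\le H(\pi|R)+\log2,
$$

where we used $e^\alpha K1_B\le1+K1_B$. Letting $n\to\infty$ and applying Lemma 2.1, we find $W\in L_{\exp}(m_1)$. As $K1_B$ is bounded, this is the first half of (E). The second half is symmetric. ∎

Dual existence and the description of the support in [7] extend to all admissible references.

**Theorem 3.5 (dual existence).** *Let $R$ be admissible and $H(\mu)+H(\nu)<\infty$. Let $E_1,E_2$ be the sets where the densities of $\mu,\nu$ are positive. There are $\bar\alpha\in L^1(\mu)$ and $\bar\beta\in L^1(\nu)$, equal to $-\infty$ outside $E_1$ and $E_2$, such that the minimizer of (P) is*

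$$
\bar\pi=e^{\bar\alpha\oplus\bar\beta}R.
$$

*They are unique up to a shift, their positive parts lie in $L_{\exp}(m_1)$ and $L_{\exp}(m_2)$, and $J(\bar\alpha,\bar\beta)=S(\mu,\nu)$. In particular, $\bar\pi$ is equivalent to the restriction of $R$ to $E_1\times E_2$.*

*Proof.* Take a maximizing sequence $(\alpha_n,\beta_n)$ for (D) that satisfies (3.1). We have

$$
H(\bar\pi\,|\,e^{\alpha_n\oplus\beta_n}R)=S(\mu,\nu)-J(\alpha_n,\beta_n)\to0.
$$

By Pinsker's inequality, $e^{\alpha_n\oplus\beta_n}\to d\bar\pi/dR$ in $L^1(R)$, and $R$-almost everywhere along a subsequence.

Komlós' theorem [19] states that a bounded sequence in $L^1$ has a subsequence all of whose further subsequences converge almost everywhere in the Cesàro sense to one integrable function. Applying it twice gives limits $\bar\alpha\in L^1(\mu)$ and $\bar\beta\in L^1(\nu)$. The exceptional subsets of $E_i$ are $m_i$-null. Hence $\bar\alpha\oplus\bar\beta=\log(d\bar\pi/dR)$ holds $R$-almost everywhere on $E_1\times E_2$, while $\bar\pi$ vanishes outside this set.

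Integrating against $\bar\pi$ gives $J(\bar\alpha,\bar\beta)=S(\mu,\nu)$. The exponential bounds in (3.1) pass to the limit by convexity and Fatou's lemma.

For a second pair $(\alpha',\beta')$, put $\xi=\bar\alpha-\alpha'$ on $E_1$ and $\zeta=\beta'-\bar\beta$ on $E_2$. Then $\xi(x)=\zeta(y)$ holds $R$-almost everywhere on $E_1\times E_2$. By (E), $R$ charges every rectangle whose sides have positive measure. So for all $s$,

$$
\mu(\xi>s)\,\nu(\zeta\le s)=\mu(\xi\le s)\,\nu(\zeta>s)=0.
$$

This forces $\xi$ and $\zeta$ to be the same constant. ∎

**Example 3.6.** Let $R\propto e^{-c/\gamma}m_1\otimes m_2$, where $c$ is measurable with values in $[0,\infty]$ and not almost everywhere infinite. Then (E) requires

$$
\log\int_Be^{-c(\cdot,y)/\gamma}\,dm_2(y)\in L_{\exp}(m_1)\qquad\text{whenever }m_2(B)>0,
$$

together with the symmetric condition. By Jensen's inequality, $c\in L_{\exp}(m_1\otimes m_2)$ is sufficient. If $c$ depends on one variable only, it is also necessary.

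In general $c$ need not even be integrable. On $[0,1]^2$ with Lebesgue measure, take $c=\sum_nc_n1_{I_n\times I_n}$ with disjoint intervals $I_n$ and arbitrary finite $c_n\ge0$. For each $B$ of positive measure, $K1_B$ is bounded away from zero, so $R$ is admissible. If $c_n$ grows fast enough, the uniform distributions on $I_n$ violate every bound $S\le C(1+H(\mu)+H(\nu))$. Section 5 shows that this cannot happen for symmetric Markov semigroups.

## 4 Reverse hypercontractivity and infinite powers

From now on, $m_1$ and $m_2$ are the marginals of $R$. For sets $A,B$ of positive measure we write

$$
a=m_1(A),\qquad b=m_2(B),\qquad d=1-|a-b|.
$$

Then $\min(a,b)\le d\le1$, and (R) reads $R(A\times B)\ge\kappa d\,(ab/d)^p$. If a constant factor may be lost, the passage from sets to functions is simple.

**Lemma 4.1.** *If $R(A\times B)\ge\kappa(ab)^p$ for all $A,B$, then for all $f,g\ge0$,*

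$$
\int f\otimes g\,dR\ge16^{-p}\kappa\,\|f\|_{1/(2p)}\|g\|_{1/(2p)}.
$$

*Proof.* Put $[f]=\sup_{s>0}s\,m_1(f>s)^p$, and define $[g]$ likewise. Applying the hypothesis to level sets gives $\int f\otimes g\,dR\ge\kappa[f][g]$. If $[f]=1$, then $\int f^{1/(2p)}dm_1\le\int_0^\infty\min(1,r^{-2})\,dr=2$. Thus $\|f\|_{1/(2p)}\le4^p[f]$, and similarly for $g$. ∎

A constant factor is fatal for tensorization. The extra term in (R) is exactly what removes it.

**Theorem 4.2 (rectangle criterion).** *For every joint law $R$, the following are equivalent.*

- (i) *There is $C$ with $S(\mu,\nu)\le C\,(H(\mu)+H(\nu))$ for all $\mu,\nu$.*
- (ii) *$R$ satisfies (RH) for some $\theta\in(0,1)$.*
- (iii) *$R$ satisfies (R) for some $\kappa>0$ and $p\ge1$.*

*In each implication, the new constants depend only on the given ones.*

*Proof.* The equivalence of (i) and (ii) is Lemma 2.3.

*(ii) implies (iii).* By symmetry assume $a\le b$, so that $b+d=1+a$. Put $p=1/\theta$ and $M=(1+d/(ab))^p$. Take $f=1+(M-1)1_A$ and $g=1_B$ in (RH). This gives

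$$
b+M\,R(A\times B)\ge(b+d)^p\ge b+d.
$$

Since $M\le(2d/(ab))^p$, we obtain (R) with $\kappa=2^{-p}$.

*(iii) implies (ii).* Put $L=4^p/\kappa$. As $d\le1$, Lemma 4.1 applies, and $R(A\times B)\ge1/L$ whenever $a,b\ge\frac12$. Moreover,

$$
a\le\varepsilon(1-b)+L\varepsilon^{-p}R(A\times B)\qquad\text{if }b\ge\tfrac12,\ 0<\varepsilon\le1.\tag{4.1}
$$

Indeed, if $a>\varepsilon(1-b)$, then $d\le a+1-b\le2a/\varepsilon$, and (R) gives $R(A\times B)\ge\kappa\frac a2(\varepsilon/4)^{p-1}$. The version of (4.1) with the spaces interchanged holds as well.

Write $\mathbb E$ for integration with respect to $R$. We show that for some large $q=q(\kappa,p)$,

$$
\mathbb Eu\;\mathbb Ev\le(\mathbb E(uv)^q)^{1/q}\tag{4.2}
$$

for all positive functions $u(x),v(y)$ with bounded logarithms. Taking $f=u^q$ and $g=v^q$, this is (RH) with $\theta=1/q$. Below, $o(1)$ denotes quantities that depend only on $\kappa,p,q$ and vanish as $q\to\infty$.

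Let $q\ge6p+2$ and $w=uv$. Multiply $u$ and $v$ by constants so that $\mathbb Ew^q=1$ and so that they have a common median $\sigma$. Suppose that (4.2) fails, that is, $\mathbb Eu\,\mathbb Ev>1$. Define

$$
\Phi_q(s)=\frac{s^q-1}q-(s-1),\qquad \Delta=\mathbb E\Phi_q(w)=1-\mathbb Ew.
$$

We use three elementary bounds:

$$
\begin{aligned}
\Phi_q(s)&\ge\tfrac12(s-1)^2&&(s\ge0),\\
\Phi_q(s)&\ge\tfrac{q-1}8(s-1)^2s^{3p}&&(s\ge1),\\
\Phi_q(1-\tau)&\ge\frac{(q-1)\tau^2}{2(1+(q-1)\tau)}&&(0\le\tau\le1).
\end{aligned}\tag{4.3}
$$

The first holds because $\Phi_q\ge\Phi_2$. For the second, restrict the integral $\Phi_q(s)=(q-1)\int_1^s(s-r)r^{q-2}dr$ to $r\ge(1+s)/2\ge\sqrt s$. For the third, use $\Phi_q(1-\tau)=\int_0^\tau(1-(1-r)^{q-1})\,dr$ and $(1-r)^{q-1}\le(1+(q-1)r)^{-1}$.

*Step 1: $\Delta$ is small.* Lemma 4.1 for $u^q$ and $v^q$, together with $q/(2p)\ge2$, gives $\|u\|_2\|v\|_2\le1+o(1)$. Two applications of the Cauchy–Schwarz inequality give

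$$
\mathbb Ew\ge\mathbb Eu\,\mathbb Ev-\sqrt{\operatorname{Var}u\operatorname{Var}v}\ge2\,\mathbb Eu\,\mathbb Ev-\|u\|_2\|v\|_2.
$$

Hence $\Delta\le o(1)$.

*Step 2: the median is not much below one.* Put $\tau=(1-\sigma)_+$. If $\tau>0$, then $w\le1-\tau$ on the rectangle $\{u\le\sigma\}\times\{v\le\sigma\}$, which has mass at least $1/L$. Since $\Phi_q$ decreases on $[0,1]$, we get $\Phi_q(1-\tau)\le L\Delta$. The third bound in (4.3) gives $\tau^2\le2L\Delta\,(\frac1{q-1}+\tau)$, so

$$
\tau^2\le\frac{4L\Delta}{q-1}+4L^2\Delta^2\le o(1)\,\Delta.\tag{4.4}
$$

In particular, $\tau\le\frac14$ for large $q$.

*Step 3: upward deviations are small compared with $\Delta$.* This is a good-$\lambda$ argument. Put $\xi=(u-1)_+$ and $\eta=(1-v)_+$. The identity $1-v=(1-w)+v(u-1)$ shows that $\eta\le\xi+(1-w)_+$. By (4.3),

$$
\mathbb E\eta^2\le2\,\mathbb E\xi^2+4\Delta.\tag{4.5}
$$

Fix $\varepsilon=10^{-5}$. For $r\ge\tau$, let $r'=\min(r,\frac14)$, $A=\{\xi>3r\}$, and $B=\{\eta\le r'\}$. The set $B$ contains $\{v\ge\sigma\}$, so $b\ge\frac12$. On $A\times B$ we have $w>(1+3r)(1-r')\ge1+r$. Applying (4.1) with $\varepsilon(1+r)^{-3}$ in place of $\varepsilon$ gives

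$$
m_1(\xi>3r)\le\frac{\varepsilon}{(1+r)^3}\,m_2(\eta>r')+L\varepsilon^{-p}(1+r)^{3p}R(w>1+r).
$$

Insert this into $\mathbb E\xi^2=18\int_0^\infty r\,m_1(\xi>3r)\,dr$, where the range $r<\tau$ contributes at most $9\tau^2$. Since $m_2(\eta>\frac14)\le16\,\mathbb E\eta^2$ and $\int_0^\infty r(1+r)^{-3}dr=\frac12$, we find

$$
\begin{aligned}
\mathbb E\xi^2&\le9\tau^2+153\,\varepsilon\,\mathbb E\eta^2+9L\varepsilon^{-p}\,\mathbb E\big[(w-1)_+^2w^{3p}\big]\\
&\le153\,\varepsilon\,\mathbb E\eta^2+o(1)\,\Delta,
\end{aligned}
$$

where the last step uses (4.3) and (4.4). Together with (4.5), this gives $\mathbb E\xi^2\le\Delta/100$ and $\mathbb E\eta^2\le5\Delta$ for large $q$. Hence $\mathbb E[\xi\eta]\le\Delta/4$.

*Step 4: conclusion.* By symmetry, also $\mathbb E[(v-1)_+(1-u)_+]\le\Delta/4$. Therefore

$$
\mathbb E(u+v-2)=\mathbb E(w-1)-\mathbb E[(u-1)(v-1)]\le-\Delta+\tfrac12\Delta\le0.
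$$

The inequality of arithmetic and geometric means gives $\mathbb Eu\,\mathbb Ev\le1$, a contradiction. ∎

**Corollary 4.3.** *Let $R,R'$ be joint laws with $C^{-1}R\le R'\le CR$. If $R$ is reverse hypercontractive, then so is $R'$, relative to its own marginals.*

*Proof.* We have $d=\min\{m_1(A)+m_2(B^c),\,m_1(A^c)+m_2(B)\}$. So every quantity in (R) changes by a bounded factor. ∎

We now consider the infinite power $R^\infty:=R^{\otimes\mathbb N}$, with marginals $m_i^\infty$. Unless $R=m_1\otimes m_2$, it is singular with respect to $m_1^\infty\otimes m_2^\infty$.

**Theorem 4.4 (infinite powers).** *The following are equivalent.*

- (i) *$R^\infty$ is admissible.*
- (ii) *There is $C$ with $S(\mu,m_2)\le CH(\mu)$ and $S(m_1,\nu)\le CH(\nu)$ for all $\mu,\nu$.*
- (iii) *There is $\theta\in(0,1)$ such that, for all positive $f,g$ with bounded logarithms,*
$$
\int f\otimes g\,dR\ge\max\{\|f\|_\theta\|g\|_0,\ \|f\|_0\|g\|_\theta\}.
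$$

*In particular, (R) implies that $R^\infty$ is admissible.*

*Proof.* The equivalence of (ii) and (iii) is Lemma 2.3.

Assume (i). By Theorem 3.4, Lemma 3.1 applies to $R^\infty$ and $\nu=m_2^\infty$. Let $\alpha,\beta$ be bounded with $\int e^{\alpha\oplus\beta}dR=1$, and let $\varepsilon>0$. By the law of large numbers, the set

$$
B=\Big\{y:\sum_{j\le n}\beta(y_j)\ge n\Big(\int\beta\,dm_2-\varepsilon\Big)\Big\}
$$

has measure at least $1-\delta$ for large $n$. With $f=\exp\sum_{j\le n}\alpha(x_j)$, the lemma gives

$$
1\ge\kappa\big(e^{-\varepsilon}\|e^\alpha\|_\theta\|e^\beta\|_0\big)^n.
$$

Letting $n\to\infty$ and then $\varepsilon\to0$ yields the first inequality in (iii). The second is symmetric.

Assume (iii). Applying each inequality one coordinate at a time extends it to finite powers of $R$. Martingale convergence extends it to $R^\infty$. For sets $A,B$ in the infinite products, take $f=1_A$ and $g=1+M1_B$ with $M=(2a^{-1/\theta})^{1/b}$. We get $a+M R^\infty(A\times B)\ge a^{1/\theta}M^b=2$, so

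$$
R^\infty(A\times B)\ge(a^{1/\theta}/2)^{1/b}.
$$

Let $K$ now refer to $R^\infty$, and take $A=\{K1_B<s\}$. The left side is then at most $s$, so $m_1^\infty(K1_B<s)\le2^\theta s^{\theta b}$. This and its symmetric counterpart give (E), and Theorem 3.4 gives (i).

The last assertion follows from Theorem 4.2, since (RH) implies (iii). ∎

## 5 Symmetric Markov semigroups

Let $(P_t)_{t\ge0}$ be a strongly continuous semigroup of self-adjoint, positivity preserving contractions on $L^2(\Omega,m)$ with $P_t1=1$, where $(\Omega,m)$ is a standard Borel probability space. Define $R_t$ by $R_t(A\times B)=\langle1_A,P_t1_B\rangle$, and let $S_t$ be the corresponding value of (P).

Rectangles have the advantage that their mass can be compared at different times, with no assumption on the semigroup.

**Lemma 5.1.** *Let $F(t)=R_t(A\times B)$.*

- (i) *If $0\le r\le s$, then $F(s)/d\ge\frac1{32}(F(r)/d)^3$.*
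- (ii) *For $s,t>0$ there is $k\ge1$, depending only on $s/t$, such that $F(s)/d\ge\frac14(F(t)/(2d))^k$.*

*Proof.* By symmetry assume $a\le b$, so that $d=a+m(B^c)$.

(i) Put $\varepsilon=F(r)/(2d)\le\frac12$ and $A'=A\cap\{P_r1_B\ge\varepsilon\}$. From $F(r)\le m(A')+\varepsilon a$ we get $m(A')\ge\varepsilon d$.

If $R_s(A'\times B)\ge m(A')/2$, then $F(s)\ge\varepsilon d/2$, which suffices. Otherwise $\langle P_s1_{A'},1_{B^c}\rangle\ge m(A')/2$. By the Cauchy–Schwarz inequality,

$$
\langle1_{A'},P_{2s}1_{A'}\rangle=\|P_s1_{A'}\|_2^2\ge\frac{m(A')^2}{4d}\ge\frac{\varepsilon^2d}4.
$$

The function $\tau\mapsto\langle1_{A'},P_\tau1_{A'}\rangle$ is nonincreasing by the spectral theorem. Hence

$$
F(s)=\langle P_{s-r}1_A,P_r1_B\rangle\ge\varepsilon\langle P_{s-r}1_{A'},1_{A'}\rangle\ge\varepsilon^3d/4.
$$

(ii) The function $F(z)=a-\langle P_z1_A,1_{B^c}\rangle$ is holomorphic for $\operatorname{Re}z>0$ and bounded there by $2d$. Apply the two-constants theorem [26] in the half-plane slit along $[s/2,s]$. It gives

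$$
\frac{F(t)}{2d}\le\Big(\max_{s/2\le r\le s}\frac{F(r)}{2d}\Big)^\omega,
$$

where $\omega\in(0,1]$ is the harmonic measure of the slit seen from $t$, and $\omega=1$ if $t$ lies on the slit. By scaling, $\omega$ depends only on $s/t$. Now use (i) and take $k=3/\omega$. ∎

**Theorem 5.2 (solvability implies the inequalities).**

1. *If $R_t$ is admissible for one $t>0$, then for every $s>0$ there is $C_s$ such that, for all $\mu,\nu$,*
$$
S_s(\mu,\nu)\le C_s\,(1+H(\mu)+H(\nu)).
$$
*In particular, every $R_s$ is admissible.*

2. *The following three properties are equivalent, and if they hold for one $t>0$, they hold for all $t>0$:*
   - *$R_t^\infty$ is admissible;*
   - *$R_t$ is reverse hypercontractive;*
   - *there is $C_t$ with $S_t(\mu,\nu)\le C_t\,(H(\mu)+H(\nu))$ for all $\mu,\nu$.*

*Proof.* 1. By Theorem 3.4, we may take $\delta,\theta,\kappa$ from Lemma 3.1 for $R_t$ and $\nu=m$. For a set $A$ of measure $a>0$, put $A^\sharp=\{P_t1_A\ge\kappa a^{1/\theta}/2\}$. Then $m(A^\sharp)>\delta$, since otherwise the complement of $A^\sharp$ would violate that lemma for $f=1_A$. Moreover,

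$$
R_{3t}(A\times B)=\langle P_t1_A,P_tP_t1_B\rangle\ge\tfrac14\kappa^2(ab)^{1/\theta}R_t(A^\sharp\times B^\sharp).
$$

By Lemma 3.2, the last factor is bounded below independently of $A$ and $B$. Thus $R_{3t}$ satisfies the hypothesis of Lemma 4.1. Since $d\le1$, Lemma 5.1(ii) transfers this hypothesis to every $R_s$. Lemmas 4.1 and 2.3 give the claim.

2. By Lemma 5.1(ii), condition (R) holds for all times if it holds for one. By Theorem 4.2, the second and third properties are therefore equivalent and independent of $t$. They imply the first by Theorem 4.4.

Conversely, let $R_t^\infty$ be admissible. Taking $g=1/P_tf$ in Theorem 4.4(iii) gives $\|P_tf\|_0\ge\|f\|_\theta$. By Jensen's inequality,

$$
\int f\otimes g\,dR_{2t}=\int P_tf\,P_tg\,dm\ge\|P_tf\|_0\|P_tg\|_0\ge\|f\|_\theta\|g\|_\theta.
$$

So (RH) holds at time $2t$, and hence at all times. ∎

## 6 Diffusions

We keep the setting of Section 5 and assume that the semigroup is a *diffusion*. This means that its Dirichlet form is $\mathcal E(f,g)=\int\Gamma(f,g)\,dm$, with a carré du champ $\Gamma$ that obeys the chain and product rules [5]. The basic example is $\Gamma(f):=\Gamma(f,f)=|\nabla f|^2$. No curvature bound is assumed.

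Let $\mathcal D_b$ be the algebra of bounded functions in the domain of $\mathcal E$. For $\psi\in\mathcal D_b$, let $\Lambda(\psi)$ be the least $\lambda\in[0,\infty]$ such that

$$
\int f^2\,\Gamma(\psi)\,dm\le\mathcal E(f)+\lambda\int f^2dm\qquad\text{for all }f\in\mathcal D_b.\tag{6.1}
$$

Then $\mathcal E(\psi)\le\Lambda(\psi)\le\|\Gamma(\psi)\|_\infty$, so $\Lambda$ is a weak form of the squared Lipschitz constant.

The next proof uses Davies' conjugation of the semigroup [10] in one direction. In the other, it uses logarithms of positive supersolutions, as in the work of Agmon [1] and of Hino and Ramírez [17].

**Theorem 6.1 (Dirichlet form criterion).** *For a symmetric diffusion on a probability space, the following hold.*

1. *The references $R_t$ are admissible if and only if there are $\theta,C>0$ such that*
$$
\min_{k\in\mathbb R}\int e^{\theta|\psi-k|}\,dm\le e^{C(1+\Lambda(\psi))}\qquad\text{for all }\psi\in\mathcal D_b.\tag{6.2}
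$$

2. *They are reverse hypercontractive if and only if there are $\theta,C>0$ such that*
$$
\min_{k\in\mathbb R}\int\big(e^{\theta|\psi-k|}-1\big)^2dm\le e^{C(1+\Lambda(\psi))}\,\mathcal E(\psi)\qquad\text{for all }\psi\in\mathcal D_b.\tag{6.3}
$$

*Proof. Necessity.* By Theorem 5.2 and Lemma 2.3, there are $\vartheta,\kappa\in(0,1]$ with

$$
\int f\otimes g\,dR_1\ge\kappa\|f\|_\vartheta\|g\|_\vartheta,\tag{6.4}
$$

where $\kappa=1$ in the second case. Let $\psi$ have median zero and $\Lambda:=\Lambda(\psi)<\infty$. Put

$$
\chi=\psi/2,\qquad z_t=e^\chi P_te^{-\chi},\qquad Y(t)=\int z_t^2\,dm-1.
$$

By symmetry, $\int z_t\,dm=\int\cosh(\chi(x)-\chi(y))\,dR_t\ge1$. Hence $\|z_t-1\|_2^2\le Y(t)$. We differentiate, use $z_t^2\le2+2(z_t-1)^2$, and apply (6.1) to $f=z_t-1$:

$$
Y'(t)=-2\,\mathcal E(e^{-\chi}z_t,e^\chi z_t)=-2\,\mathcal E(z_t)+\tfrac12\int z_t^2\,\Gamma(\psi)\,dm\le\mathcal E(\psi)+\Lambda Y(t).
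$$

Since $Y(0)=0$, we get $Y(1)\le e^\Lambda\mathcal E(\psi)$. Now (6.4) with $f=e^\chi$ and $g=e^{-\chi}$ gives

$$
\iint\cosh\big(\vartheta(\chi(x)-\chi(y))\big)\,dm\,dm\le\Big(\kappa^{-1}\int z_1\,dm\Big)^\vartheta\le\kappa^{-1}\big(1+e^\Lambda\mathcal E(\psi)\big).
$$

As zero is a median, the left side is at least

$$
1+\tfrac12\int(\cosh(\vartheta\chi)-1)\,dm\ge1+\tfrac14\int\big(e^{\vartheta|\psi|/4}-1\big)^2dm.
$$

For $\kappa=1$ this gives (6.3). In general it gives (6.2), because $\mathcal E(\psi)\le\Lambda$.

*Sufficiency.* Let $0<a\le b$. Put $D=1$ if (6.2) is assumed, and $D=d$ if (6.3) is assumed. Let

$$
\lambda=1+\log\frac D{ab}\ge1.
$$

Below, the constants $C_j\ge1$ depend only on $\theta$ and $C$. For $\varepsilon\in(0,1)$ define

$$
g=\max(1_B,\varepsilon),\qquad h=\lambda\int_0^\infty e^{-\lambda t}P_tg\,dt,\qquad\psi=-\tfrac12\log h.
$$

Then $\varepsilon\le h\le1$ and $\psi\in\mathcal D_b$. For $f\in\mathcal D_b$, the resolvent equation gives

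$$
\mathcal E(h,f^2/h)=\lambda\int(g/h-1)f^2dm\ge-\lambda\int f^2dm.
$$

On the other hand,

$$
\Gamma(h,f^2/h)=2f\,\Gamma(\log h,f)-f^2\,\Gamma(\log h)\le2\,\Gamma(f)-2f^2\,\Gamma(\psi).
$$

Thus $\Lambda(\psi)\le\lambda/2$. The same identities with $f=1$, together with $g/h\ge1$ on $B$, give

$$
4\,\mathcal E(\psi)=\lambda\int(1-g/h)\,dm\le\lambda(1-b)\le\lambda d.
$$

In either case, the hypothesis and Markov's inequality now provide $k\in\mathbb R$ with

$$
m(|\psi-k|\ge s)\le De^{C_1\lambda-\theta s}\qquad\text{for }s\ge1.
$$

Choose $s=C_2\lambda$ so that the right side is at most $De^{-\lambda}$, which is less than $a/2$.

Since $h\le1$ and $\int h\,dm\ge b$, the set $\{h\ge b/2\}$ has measure at least $b/2\ge a/2$. It therefore meets $\{|\psi-k|<s\}$, so $k\le s+\frac12\log(2/b)$. On at least half of $A$ we have $\psi\le k+s$, and hence $h\ge\frac b2e^{-4s}$. Letting $\varepsilon\to0$, we obtain

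$$
\lambda\int_0^\infty e^{-\lambda t}R_t(A\times B)\,dt\ge\tfrac14ab\,e^{-4s}\ge De^{-C_3\lambda}.
$$

Put $T=C_3+1$. As $R_t(A\times B)\le a\le D$, the times $t>T$ contribute at most half of the last expression. So $R_r(A\times B)\ge\frac12De^{-C_3\lambda}$ for some $r\le T$. Lemma 5.1(i) and $d\le D$ give

$$
R_T(A\times B)\ge2^{-8}De^{-3C_3\lambda}=2^{-8}e^{-3C_3}\,D\,(ab/D)^{3C_3}.
$$

The case $a>b$ is symmetric. For $D=1$, Lemmas 4.1 and 2.3 show that $R_T$ is admissible. For $D=d$, Theorem 4.2 shows that $R_T$ is reverse hypercontractive. Theorem 5.2 extends both conclusions to all times. ∎

**Corollary 6.2 (bounded perturbations).** *Consider two symmetric diffusions on $\Omega$ with the same form domain and with probability measures $m,m'$. Assume that for some $M\ge1$ and all $f$ in the domain,*

$$
M^{-1}m\le m'\le Mm,\qquad M^{-1}\Gamma(f)\,m\le\Gamma'(f)\,m'\le M\,\Gamma(f)\,m.
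$$

*Then admissibility holds for both or for neither, and so does reverse hypercontractivity.*

*Proof.* From (6.1) we get $\Lambda(\psi/M)\le\Lambda'(\psi)$. Applying (6.2) or (6.3) to $\psi/M$ gives the same inequality for the second diffusion, with other constants. ∎

For the generator $\Delta-\nabla V\cdot\nabla$, this allows adding any bounded function to $V$, with no control on its derivatives.

We finally compare (RH) with two classical inequalities. The logarithmic Sobolev inequality is $\operatorname{Ent}_m(f^2)\le C\,\mathcal E(f)$, and Talagrand's inequality $T_2$ is $W_2^2(\mu,m)\le C\,H(\mu|m)$. Both examples have $\Omega=\mathbb R$, an even density $\rho$, and $\mathcal E(f)=\int|f'|^2\rho\,dx$. Irregular densities of this kind were used in [6, 14] to separate these two inequalities from each other.

**Example 6.3 ($T_2$ does not imply admissibility).** For $j\ge0$, split $[\sqrt j,\sqrt{j+1})$ at its midpoint $x_j$ into a left half $U_j$ and a right half $V_j$. Their common length $\ell_j$ satisfies $4(j+1)\le\ell_j^{-2}\le16(j+1)$. Up to normalization, put

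$$
\rho=e^{-j}\ell_j^{-1}\ \text{ on }U_j,\qquad\rho=e^{-j}\ell_j\ \text{ on }V_j.
$$

For $x\ge0$, the tail $m([x,\infty))$ is comparable to $e^{-x^2}$, and $\int_0^x\rho^{-1}\le Ce^{x^2}$. The product of the two is bounded, which is Muckenhoupt's criterion [25] for the Poincaré inequality.

The increasing map $T$ from the two-sided exponential law to $m$ is odd, and $T(u)^2=|u|+O(1)$. Hence $|T(u)-T(v)|\le C\sqrt{1+|u-v|}$. By Gozlan's theorem [14], this estimate and the Poincaré inequality together are equivalent to $T_2$.

To see that (6.2) fails, let $\psi_n(0)=0$, let $\psi_n'(x)=\frac12(x-x_j+\ell_j^3)^{-1}$ on $V_j$ for $j<n$, and let $\psi_n'=0$ elsewhere. Integration by parts and the Cauchy–Schwarz inequality give

$$
\int_{V_j}f^2|\psi_n'|^2dx\le\int_{V_j}|f'|^2dx+\frac{f(x_j)^2}{2\ell_j^3},\qquad\frac{f(x_j)^2}{2\ell_j}\le\int_{U_j}\big(|f'|^2+\ell_j^{-2}f^2\big)dx.
$$

The density on $V_j$ is $\ell_j^2$ times that on $U_j$. Multiplying by the densities and summing over $j<n$ yields $\Lambda(\psi_n)\le16n$.

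Across $V_j$, the function $\psi_n$ increases by $\frac12\log(1+\ell_j^{-2})$. So $\psi_n\ge\frac12\log n!$ on $[\sqrt n,\infty)$, while $\psi_n=0$ on $(-\infty,0]$. The left side of (6.2) is therefore at least a constant times $e^{-n}(n!)^{\theta/4}$, which grows faster than any exponential. Thus no $R_t$ is admissible, and in particular (RH) fails.

**Example 6.4 ((RH) does not imply the logarithmic Sobolev inequality).** Choose a smooth, positive, integrable function $\sigma$ on $[0,\infty)$ with $\sigma\ge j^{-2}$ on $[j^3-1,j^3]$ for all $j\ge1$. Then $X(v)=\int_0^v\sqrt\sigma$ tends to infinity. Define $m$ by $m([X(v),\infty))=\frac12e^{-v}$.

Let $f_j$ vanish for $x\le X(j^3-1)$, equal one for $x\ge X(j^3)$, and be affine in $v$ in between. Then

$$
\mathcal E(f_j)\le\tfrac12j^2e^{1-j^3},\qquad\operatorname{Ent}_m(f_j^2)\ge\log\frac1{m(f_j>0)}\int f_j^2\,dm\ge\tfrac12(j^3-1)e^{-j^3}.
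$$

So the logarithmic Sobolev inequality fails.

The classical formula for one-dimensional diffusions bounds the mean hitting time $\tau_0$ of the origin, from any starting point, by

$$
\int_0^\infty\frac{m([x,\infty))}{\rho(x)}\,dx=\int_0^\infty\sigma(v)\,dv<\infty.
$$

By the strong Markov property,

$$
\|P_t(x,\cdot)-m\|_{TV}\le\mathbb P_x(\tau_0>t/2)+\|P_{t/2}(0,\cdot)-m\|_{TV},
$$

which tends to zero uniformly in $x$. For large $t$, the symmetric transition density $p_t$ with respect to $m$ therefore satisfies

$$
p_{2t}(x,y)\ge\Big(\int\min\{p_t(x,z),p_t(y,z)\}\,dm(z)\Big)^2\ge\tfrac14.
$$

Thus $R_{2t}$ satisfies (R) with $p=1$, and by Theorems 4.2 and 5.2, (RH) holds at every positive time. This does not conflict with [24], where a whole family of exponents is prescribed as $t\to0$.

## 7 Conclusion

The theorem of [7], that entropic optimal transport is solvable exactly on $L\log L$, holds for a reference with bounded marginal densities if and only if the soft transforms of sets lie in $L_{\exp}$. Dual existence and the product form of the optimal plan then need no further assumption. For symmetric Markov semigroups on probability spaces, solvability forces an affine bound on the optimal value, and solvability for infinitely many particles is equivalent to reverse hypercontractivity. That property can be tested on rectangles and, for diffusions, on the Dirichlet form.

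Several questions remain open here. The exponent produced by Theorem 4.2 has not been optimized. The argument of Lemma 3.2 is specific to two marginals. Lemma 5.1 relies on self-adjointness, so nonreversible processes would need a different approach.
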